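\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}

\title{Erasure Domination on Stabilizer States and Applications to Quantum Privacy and Error Correction}
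\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel uses of a classical channel with nearly indistinguishable outputs reveal no more than a sparse random subset of the inputs, however the inputs are correlated. For quantum channels, a bound of this type was recently obtained for product inputs. We prove it for all stabilizer states, with arbitrary entanglement and against collective measurements. If the outputs of each single-qubit channel lie within trace distance $\eta$ of each other, then all outputs together reveal no more than a random set of inputs of density $170\eta$, for any number of qubits. Without the stabilizer assumption the comparison fails, even for classical inputs. We deduce a parallel composition theorem for quantum local differential privacy with entangled inputs, and a reduction from quantum leakage to random probing for linear secret sharing. The complementary form of the comparison shows that every family of stabilizer codes with an erasure threshold has a threshold against arbitrary independent noise, with no assumption on check weights, distance, or degeneracy. An erasure threshold $p$ gives a noise threshold of order at least $p^2$, and this order is optimal.
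\end{abstract}

\tableofcontents

\section{Introduction}

A recurring task in information theory is to bound what can be learned from many channels acting in parallel. When the inputs are correlated, as they are in every code and every secret sharing scheme, the answer depends on how the information is spread among them. For the erasure channel the question is combinatorial, because the observer simply receives a random subset $S$ of the inputs. One would therefore like to compare every other channel with an erasure channel.

For classical channels this is easy. A channel whose output distributions are all close is a postprocessing of a channel that reveals its input with small probability and otherwise erases it. This observation reduces noisy leakage to random probing in cryptography~\cite{DDF}, and refinements of it give the information-percolation bounds~\cite{PW,AB}. It has no quantum counterpart. A channel that prepares one of two distinct pure states, however close they are, cannot be simulated by an observer who sometimes does not know the input.

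Nuradha, Bhalerao, Hirche, Wilde, and Xu showed that the conclusion nevertheless survives for product inputs. Their super-multiplicativity theorem for the noncommutative minimum implies that the trace distance satisfies~\cite[Corollary~3.11]{NBHWX}
\begin{equation}
T\Big(\bigotimes_i\rho_i,\bigotimes_i\sigma_i\Big)\le1-\prod_i\big(1-T(\rho_i,\sigma_i)\big).
\label{eq:product}
\end{equation}
The right-hand side is the probability that $S$ is nonempty when each $i$ is included with probability $T(\rho_i,\sigma_i)$. They derived a composition theorem for quantum differential privacy, and asked what happens for correlated or entangled inputs~\cite[Section~5]{NBHWX}.

The same question appears in quantum error correction, since a code protects its content exactly when the environment learns nothing about it. For a stabilizer code, correctability of an erasure is a matter of linear algebra. Correctability of depolarizing noise leads to a disordered spin system~\cite{DKLP}, and threshold proofs typically use structure such as concatenation or bounded-weight checks~\cite{DKP}. To our knowledge, it has not been known whether an erasure threshold alone implies a threshold for unheralded noise.

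\subsection{Contributions}

We answer both questions for stabilizer states by one comparison. For a channel $\cN$, let $\eta(\cN)$ be the largest trace distance between two of its outputs.

First, let $\omega_{RA_1\cdots A_n}$ be any pure or mixed stabilizer state, and send each $A_i$ through an arbitrary channel $\cN_i$ with output $B_i$. We prove that
\begin{equation}
2^{H_{\min}(R|B_1\cdots B_n)}\ \ge\ \E_S\,2^{H(R|A_S)},
\label{eq:intro-main}
\end{equation}
where $S$ contains each $i$ independently with probability $\min\{1,c\,\eta(\cN_i)\}$ (Theorem~\ref{thm:main}). The constant $c$ depends only on $\dim A_i$, and $c=170$ suffices for qubits. The proof converts the environment of each channel into a heralded mixture of depolarizing channels. This step starts from the paired rank-one decomposition of~\cite{NBHWX}. It then adds correlated noise, chosen so that the resulting entropy can be bounded by a ratio of weight enumerators. Outside the stabilizer class, \eqref{eq:intro-main} fails for every constant $c$ (Proposition~\ref{prop:counter}).

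Second, we obtain a composition theorem for entangled inputs. For any two stabilizer states $\rho$ and $\sigma$, and $\cN=\bigotimes_i\cN_i$,
\begin{equation}
T(\cN(\rho),\cN(\sigma))\le3\Pr_S[\rho_S\neq\sigma_S].
\label{eq:intro-comp}
\end{equation}
A similar bound holds for arbitrary states encoded by a stabilizer code or by a secret sharing scheme that is linear over $\mathbb F_2$ (Theorem~\ref{thm:privacy}).

Third, we relate the erasure threshold $p_{\rm er}$ of any family of qubit stabilizer codes to its thresholds $\lambda_{\rm dep}$ for depolarizing noise and $\lambda_{\rm all}$ for arbitrary independent noise, both measured in entanglement infidelity. We show that
\begin{equation}
\tfrac1{816}\,p_{\rm er}^2\le\lambda_{\rm all}\le\lambda_{\rm dep}\le\tfrac34\,p_{\rm er},
\qquad
\lambda_{\rm dep}\ge\tfrac3{64}\,p_{\rm er}^2
\label{eq:intro-thr}
\end{equation}
(Theorem~\ref{thm:threshold}). The square in the first bound cannot be improved (Example~\ref{ex:shor}). Every family with the optimal erasure threshold $1/2$ corrects depolarizing noise up to $2.57\%$.

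Finally, we show that a decoder that never aborts can exactly reproduce the error distribution of postselected error detection at a higher noise rate (Proposition~\ref{prop:circuit}). This extends the comparison to depolarizing faults in stabilizer circuits.

\subsection{Further Comparisons with Prior Work}

The composition theorems of~\cite{HRF,AN,NBHWX} concern product inputs. Possibly entangled inputs that differ in one register are treated in~\cite{Par}, with a multiplicative cost for each of the other registers. On product inputs, \eqref{eq:product} has a better constant than our bounds.

For classical linear codes, H\k{a}z{\l}a, Samorodnitsky, and Sberlo~\cite{HSS} deduced error correction from erasure correction. A sharp entropy comparison was recently proved in~\cite{Sharp}. Channel duality~\cite{Renes} turns such results into statements about pure-state leakage. They concern recovery of the \emph{whole} codeword. For a degenerate quantum code, the error cannot be identified, and only its class modulo the stabilizer matters. Its entropy is a difference of two extensive entropies, which separate upper bounds on the two terms do not control. Our comparison applies to this class directly, at the price of a worse constant.

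Several ingredients have earlier relatives. Lemma~\ref{lem:compare} is a version for subgroups of the standard comparison between the random-cluster model and percolation~\cite{Grimmett}. The expansion of a square in Lemma~\ref{lem:square} is a finite analogue of the theta-function identity used in~\cite{RSD}. That the errors of a Bayesian guess can follow a Gibbs law without disorder has been noted for specially tuned measurements of the Ising model~\cite{WDN}. Postselected error correction is known to be governed by such a law~\cite{EWB}, and its threshold bounds the ordinary one from above. We show that it also gives a bound from below.

\subsection{Organization}

Section~\ref{sec:background} fixes notation and lists the known facts that we use. Section~\ref{sec:main} proves the comparison and discusses its optimality. Section~\ref{sec:applications} contains the applications, and Section~\ref{sec:conclusion} states open questions. Two lemmas about single channels are proved in the appendices.

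\section{Background}
\label{sec:background}

\subsection{Definitions and Notation}

All spaces are finite dimensional, and logarithms have base $2$. We write $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\diamond$ for the trace, Hilbert--Schmidt, and diamond norms. The trace distance is $T(\rho,\sigma)\coloneqq\frac12\|\rho-\sigma\|_1$, and
\[
\eta(\cN)\coloneqq\max_{\rho,\sigma}T(\cN(\rho),\cN(\sigma)).
\]
The Choi operator of a map is $J(\cN)\coloneqq\sum_{a,b}\ket a\!\bra b\otimes\cN(\ket a\!\bra b)$. A complementary channel $\cN^c$ outputs the environment of a Stinespring isometry of $\cN$. Any two complementary channels are postprocessings of each other.

Each system $A_i$ consists of $b_i$ qubits. We set $d_i\coloneqq2^{b_i}$ and $q_i\coloneqq d_i^2$, and drop the index when discussing one system. The Hermitian Pauli operators $P_e$ on $A_i$ are labeled by $e\in G_i\coloneqq\mathbb F_2^{2b_i}$. They satisfy $P_eP_{e'}\propto P_{e+e'}$ and
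\begin{equation}
\sum_eP_eXP_e=d\,\Tr[X]\,I.
\label{eq:twirl}
\end{equation}
Pauli operators on $A\coloneqq A_1\cdots A_n$ are labeled by $G\coloneqq\prod_iG_i$.

For $p\in[0,1]^n$, the notation $S\sim p$ means that $S\subseteq[n]$ contains each $i$ independently with probability $p_i$. For a subgroup $V\le G$, let $V(S)$ be the subgroup of its elements supported in $S$. The weight enumerator of $V$ is
\begin{equation}
W_V(z)\coloneqq\sum_{\gamma\in V}z^\gamma=\E_{S\sim z}|V(S)|,
\qquad z^\gamma\coloneqq\prod_{i:\gamma_i\ne0}z_i,\qquad z\in[0,1]^n.
\label{eq:W}
\end{equation}

For $x\in[0,1]$, the depolarizing channel is $\cD_x(\rho)\coloneqq\sum_e\pi_x(e)P_e\rho P_e$, where
\[
\pi_x(0)\coloneqq\frac1{1+(q-1)x^2},\qquad\pi_x(e)\coloneqq x^2\pi_x(0)\quad(e\ne0).
\]
For every $\gamma\neq0$, the overlap of $\pi_x$ with its translate by $\gamma$ is
\begin{equation}
\theta(x)\coloneqq\sum_e\sqrt{\pi_x(e)\pi_x(e+\gamma)}=\frac{2x+(q-2)x^2}{1+(q-1)x^2}\in[0,1].
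\label{eq:theta}
\end{equation}

\subsection{Stabilizer States and Entropies}

A stabilizer state is the normalized projection onto the joint $+1$ eigenspace of a commutative group of signed Pauli operators that does not contain $-I$. It may be mixed. We use the following standard facts~\cite{Gottesman,AG}.
\begin{itemize}
\item[(S1)] A marginal of a stabilizer state is a stabilizer state. Its group consists of the elements supported on the retained qubits. Every stabilizer state has a stabilizer purification.
\item[(S2)] For a stabilizer state $\omega$ and a Pauli operator $P$, the state $P\omega P$ is either equal or orthogonal to $\omega$.
\end{itemize}
A \emph{stabilizer encoding} of $k$ qubits is a channel into $A$ whose normalized Choi operator $\omega_{RA}$ is a stabilizer state. Examples are stabilizer codes, subsystem codes with maximally mixed gauge qubits, and classical secret sharing schemes that are linear over $\mathbb F_2$.

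We write $H(R|B)$ for the conditional von Neumann entropy, and
\[
2^{-H_{\min}(R|B)}\coloneqq\min\{\Tr Y:\rho_{RB}\le I\otimes Y\},
\qquad
2^{H_{\max}(R|B)}\coloneqq\max_{\tau}\big\|\sqrt{\rho_{RB}}\sqrt{I\otimes\tau}\big\|_1^2,
\]
where $\tau$ ranges over states of $B$. The following properties are proved in~\cite{KRS,Tomamichel}.
\begin{itemize}
\item[(E1)] $H_{\min}\le H\le H_{\max}$, and none of them decreases under a channel on $B$.
\item[(E2)] For a pure state of $RBE$, $H_{\min}(R|B)=-H_{\max}(R|E)$ and $H(R|B)=-H(R|E)$.
\item[(E3)] The largest overlap with a maximally entangled state that a channel on $B$ can achieve is $2^{-H_{\min}(R|B)}/\dim R$. If $R$ is classical, $2^{-H_{\min}(R|B)}$ is the optimal probability of guessing it.
\end{itemize}

\section{Erasure Domination}
\label{sec:main}

We measure the noise of a channel by how well its receiver can turn it into depolarizing noise of a random but known strength.

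\begin{definition}[Heralded Overlap]
\label{def:z}
For a channel $\cG$ from one system $A_i$ to a system $E$, let
\[
z(\cG)\coloneqq1-\sup\sum_kc_k\big(1-\theta(x_k)\big).
\]
The supremum is over finite families of completely positive maps $\cR_k$ from $E$ to $A_i$ whose sum is trace nonincreasing and which satisfy $\cR_k\circ\cG=c_k\cD_{x_k}$.
\end{definition}

Such a family can be completed to an instrument by one more outcome, on which the maximally mixed state is prepared. Composed with $\cG$, this outcome gives $(1-\sum_kc_k)\cD_1$, and $\theta(1)=1$. Hence $z(\cG)$ is the infimum of the mean $\sum_kc_k\theta(x_k)$ over such instruments. In particular, $z(\cD_x)\le\theta(x)$. Also, $z(\cN^c)$ does not depend on the choice of complementary channel.

The first lemma is the step that uses the group structure of the input.

\begin{lemma}[Completing the Square by Adding Noise]
\label{lem:square}
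Let $\pi=\bigotimes_i\pi_{x_i}$ and $\theta=(\theta(x_1),\ldots,\theta(x_n))$. For a subgroup $V\le G$, let $\phi_V(e)\coloneqq\sum_{\gamma\in V}\sqrt{\pi(e+\gamma)}$. Then there is a probability distribution $\kappa_V$ on $G$ such that
\begin{equation}
(\pi*\kappa_V)(e)=\frac{\sqrt{\pi(e)}\,\phi_V(e)}{W_V(\theta)}\qquad\text{for all }e\in G,
\label{eq:square}
\end{equation}
where $*$ denotes convolution.
\end{lemma}

\begin{proof}
Consider one system. We claim that for each $\gamma\ne0$ there is a distribution $\kappa_\gamma$ with
\[
\mu(e)\coloneqq\sqrt{\pi_x(e)\pi_x(e+\gamma)}=\theta(x)\,(\pi_x*\kappa_\gamma)(e).
\]
For $x\in\{0,1\}$, any distribution works. Otherwise let $u\coloneqq\pi_x(0)$ and $v\coloneqq x^2u$, so that $\pi_x*\kappa=v+(u-v)\kappa$ for every distribution $\kappa$. Set
\[
\kappa_\gamma\coloneqq\frac{\mu/\theta(x)-v}{u-v}.
\]
This function is nonnegative because $\mu\ge v$ and $\theta(x)\le1$. Its sum is $(1-qv)/(u-v)=1$, which proves the claim.

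Let $\kappa_0$ be the point mass at $0$, and for $\gamma\in G$ let $\kappa_\gamma\coloneqq\bigotimes_i\kappa_{\gamma_i}$. Then $\sqrt{\pi(e)\pi(e+\gamma)}=\theta^\gamma(\pi*\kappa_\gamma)(e)$. Summing over $\gamma\in V$ gives \eqref{eq:square} with $\kappa_V\coloneqq\sum_{\gamma\in V}\theta^\gamma\kappa_\gamma/W_V(\theta)$.
\end{proof}

Before the extra noise is added, the probability of a coset of $V$ is a sum of squares of the amplitudes $\sqrt{\pi(e)}$. Afterwards it is proportional to the square of their sum. Its square root, which is what the max-entropy involves, is then linear in the amplitudes.

\begin{lemma}[Ratios of Weight Enumerators]
\label{lem:compare}
Let $C_0\le C\le G$ and $r(z)\coloneqq W_{C_0}(z)/W_C(z)$. Then $1/r$ is nondecreasing and concave in each $z_i\in[0,1]$. Moreover,
\begin{equation}
r(z)\ge\E_{S\sim p}\frac{|C_0(S)|}{|C(S)|}
\qquad\text{whenever}\qquad
p_i\ge\frac{q_iz_i}{1+(q_i-1)z_i}\ \text{ for all }i.
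\label{eq:compare}
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$. Let $S\subseteq[n]\setminus\{i\}$ contain each $j$ independently with probability $z_j$. By \eqref{eq:W},
\[
W_V(z)=(1+z_ih_V)\,\E|V(S)|,\qquad1+h_V\coloneqq\frac{\E|V(S\cup\{i\})|}{\E|V(S)|}\in[1,q_i].
\]
We first show that $h_{C_0}\le h_C$. For $S,S'\subseteq[n]\setminus\{i\}$, the groups $C_0(S\cup\{i\})$ and $C(S')$ intersect in $C_0(S\cap S')$, and their sum lies in $C(S\cup S'\cup\{i\})$. Hence
\[
|C_0(S\cup\{i\})|\,|C(S')|\le|C(S\cup S'\cup\{i\})|\,|C_0(S\cap S')|.
\]
The four functions theorem~\cite{AD} states that nonnegative set functions with $f_1(S)f_2(S')\le f_3(S\cup S')f_4(S\cap S')$ for all $S,S'$ satisfy $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$. Applying it to the four cardinalities above, each multiplied by the law of $S$, gives $h_{C_0}\le h_C$.

As a function of $z_i$, therefore, $1/r$ is a positive multiple of $1+(h_C-h_{C_0})z_i/(1+z_ih_{C_0})$. This function is nondecreasing and concave. Direct substitution also gives
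\[
r=(1-t)\,r|_{z_i=0}+t\,r|_{z_i=1},\qquad t\coloneqq\frac{z_i(1+h_C)}{1+z_ih_C}\le\frac{q_iz_i}{1+(q_i-1)z_i}\le p_i.
\]
Since $r|_{z_i=1}\le r|_{z_i=0}$, it follows that $r\ge(1-p_i)r|_{z_i=0}+p_ir|_{z_i=1}$. Apply this for $i=1,\ldots,n$ in turn. At the indicator vector of a set $S$, the enumerator $W_V$ equals $|V(S)|$, which proves \eqref{eq:compare}.
\end{proof}

We can now state the comparison from the side of a receiver who wants to keep the information.

\begin{theorem}[Erasure Domination for Noise]
\label{thm:noise}
Let $\omega_{RQA}$ be a stabilizer state, and send each $A_i$ through a channel $\cG_i$ with output $E_i$. Set $E\coloneqq E_1\cdots E_n$, $z_i\coloneqq z(\cG_i)$, and
\begin{equation}
C_0\coloneqq\{e\in G:P_e\omega P_e=\omega\},\qquad C\coloneqq\{e\in G:P_e\omega_{QA}P_e=\omega_{QA}\}.
\label{eq:groups}
\end{equation}
Then, for every $p$ as in \eqref{eq:compare},
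\begin{equation}
2^{-H_{\max}(R|QE)}\ \ge\ 2^{-H(R|QA)}\,\frac{W_{C_0}(z)}{W_C(z)}\ \ge\ \E_{S\sim p}\,2^{-H(R|QA_{S^c})}.
\label{eq:noise}
\end{equation}
The von Neumann entropies are those of $\omega$.
\end{theorem}

\begin{proof}
\underline{Depolarizing channels}: Suppose first that $\cG_i=\cD_{x_i}$. Let the receiver apply a further Pauli operator drawn from $\kappa_{C_0}$ and forget which one it was. By Lemma~\ref{lem:square}, the state becomes
\[
\rho=\sum_e\frac{\sqrt{\pi(e)}\,\phi_{C_0}(e)}{W_{C_0}(\theta)}\,P_e\omega P_e.
\]
Here and below, sums run over the $e$ with $\pi(e)>0$. Let $\Pi$ and $\Pi'$ be the support projections of $\omega$ and $\omega_{QA}$, and define
\[
\Gamma\coloneqq\sum_e\frac{\sqrt{\pi(e)}}{\phi_C(e)}\,P_e\Pi P_e.
\]
By (S2), two projections $P_e\Pi P_e$ coincide if their labels lie in the same coset of $C_0$, and are orthogonal otherwise. Since $C_0\le C$, the operator $\Gamma$ has eigenvalue $\phi_{C_0}(e)/\phi_C(e)$ on the range of $P_e\Pi P_e$. In particular, it is invertible on the support of $\rho$. The right-hand side of \eqref{eq:square} sums to one, so
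\begin{equation}
\Tr[\rho\,\Gamma^{-1}]=\sum_e\frac{\sqrt{\pi(e)}\,\phi_C(e)}{W_{C_0}(\theta)}=\frac1{r(\theta)}.
\label{eq:G1}
\end{equation}
Both $\omega$ and $\omega_{QA}$ are normalized projections, so $\Tr_R\Pi=2^{H(R|QA)}\Pi'$. The coefficients in $\Gamma$ sum to at most one on each coset of $C$. Applying (S2) to $\omega_{QA}$ thus gives
\begin{equation}
\Tr_R\Gamma\le2^{H(R|QA)}I.
\label{eq:G2}
\end{equation}

\underline{General channels}: Apply to each $E_i$ an instrument as in Definition~\ref{def:z}, with mean overlap $\bar z_i$. The outcomes are independent. Given the vector $k$ of outcomes, the noise is depolarizing with some overlap vector $\theta_k$. Add the extra noise for this $k$, and let $\rho_k$ and $\Gamma_k$ be the operators constructed above. Keeping $k$ in a classical register, set
\[
\rho\coloneqq\sum_k\Pr[k]\,\rho_k\otimes\ket k\!\bra k,\qquad\Gamma\coloneqq\sum_k\Gamma_k\otimes\ket k\!\bra k.
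\]
For every state $\tau$ of the systems other than $R$,
\begin{align*}
\big\|\sqrt\rho\sqrt{I\otimes\tau}\big\|_1^2
&\le\Tr[\rho\,\Gamma^{-1}]\,\Tr[\Gamma(I\otimes\tau)]\\
&\le2^{H(R|QA)}\,\E_k\frac1{r(\theta_k)}\le\frac{2^{H(R|QA)}}{r(\bar z)}.
\end{align*}
The first step is H\"older's inequality after inserting $\Gamma^{-1/2}\Gamma^{1/2}$. The second uses \eqref{eq:G1} and \eqref{eq:G2}. The third is Jensen's inequality in each coordinate, by Lemma~\ref{lem:compare}. Data processing (E1) and the limit $\bar z\to z$ give the first inequality in \eqref{eq:noise}.

\underline{Erasures}: Apply to $\omega$ a uniformly random Pauli operator supported in $S$. The result is a uniform mixture of $|G(S)|/|C_0(S)|$ orthogonal conjugates of $\omega$. Its marginal on $QA$ is a uniform mixture of $|G(S)|/|C(S)|$ orthogonal conjugates of $\omega_{QA}$. By \eqref{eq:twirl}, the operation replaces $A_S$ with a maximally mixed state. Subtracting the two entropies gives
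\begin{equation}
H(R|QA_{S^c})=H(R|QA)+\log\frac{|C(S)|}{|C_0(S)|}.
\label{eq:erasure}
\end{equation}
The second inequality in \eqref{eq:noise} is now \eqref{eq:compare}.
\end{proof}

\subsection{Nearly Constant Channels}

To bound what a nearly constant channel $\cN$ reveals, we apply Theorem~\ref{thm:noise} to $\cN^c$. We need $z(\cN^c)$ to be of order $\eta(\cN)$, whereas an argument through the fidelity would lose a square root. The next two lemmas avoid this loss.

\begin{lemma}[Decomposition of a Nearly Constant Channel]
\label{lem:decomp}
Let $\cN$ be a channel from $\mathbb C^d$ to $B$, where $d$ is a power of two, and let $\eta'>\eta(\cN)$. There are finitely many operators
\[
U_k=I\otimes s_k+X_k\colon\ \mathbb C^d\to\mathbb C^d\otimes B,
\]
with vectors $s_k\in B$, such that $\cN-\sum_k\Tr_{\mathbb C^d}[U_k(\cdot)U_k^\dagger]$ is completely positive and
\[
\sum_k\|s_k\|^2=1,\qquad\sum_k\|s_k\|\,\|X_k\|_2\le d^{3/2}(d^2-1)\,\eta'.
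\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:decomp}.
\end{proof}

\begin{lemma}[Heralded Correction]
\label{lem:herald}
Let $\cK$ be a completely positive map on $\mathbb C^d$ with Kraus operators $s_jI+Y_j$, where $s_j\in\mathbb C$. Put $\|s\|^2\coloneqq\sum_j|s_j|^2$ and $\|Y\|^2\coloneqq\sum_j\|Y_j\|_2^2$. There are a completely positive, trace nonincreasing map $\cR$ and numbers $c\ge0$, $x\in[0,1]$ such that
\[
\cR\circ\cK=c\,\cD_x,\qquad c\,(1-\theta(x))\ge\|s\|^2-(4+d/2)\,\|s\|\,\|Y\|.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:herald}.
\end{proof}

Together with Theorem~\ref{thm:noise}, these give our main result. Set
\[
c_d\coloneqq d^{7/2}(d^2-1)(4+d/2),\qquad\text{so that}\qquad c_2<170.
\]

\begin{theorem}[Erasure Domination for Leakage]
\label{thm:main}
Let $\omega_{RA}$ be a stabilizer state, and send each $A_i$ through an arbitrary channel $\cN_i$ with output $B_i$. Let $B\coloneqq B_1\cdots B_n$ and $p_i\ge\min\{1,c_{d_i}\eta(\cN_i)\}$. Then
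\begin{equation}
2^{H_{\min}(R|B)}\ge\E_{S\sim p}\,2^{H(R|A_S)}.
\label{eq:main}
\end{equation}
In particular, $H_{\min}(R|B)\ge\E_{S\sim p}H(R|A_S)$, and the mutual information satisfies $I(R;B)\le\E_{S\sim p}I(R;A_S)$.
\end{theorem}

\begin{proof}
Consider one channel $\cN$, with operators $U_k$ from Lemma~\ref{lem:decomp}. Together with a dilation of the completely positive remainder, they form a Stinespring isometry of $\cN$. Its environment is a direct sum with one summand $\mathbb C^d$ for each $k$, and one summand for the remainder. Projecting the output of $\cN^c$ onto the $k$th summand gives the map $\Tr_B[U_k(\cdot)U_k^\dagger]$. Its Kraus operators are $\langle j|s_k\rangle I+(I\otimes\bra j)X_k$, where $j$ runs over an orthonormal basis of $B$. Applying Lemma~\ref{lem:herald} in each summand yields
\[
1-z(\cN^c)\ge\sum_k\Big(\|s_k\|^2-(4+d/2)\|s_k\|\,\|X_k\|_2\Big)\ge1-\frac{c_d\,\eta'}{d^2}.
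\]
Letting $\eta'\downarrow\eta(\cN)$ gives $q\,z(\cN^c)\le c_d\,\eta(\cN)$. Hence $p$ satisfies the condition in \eqref{eq:compare} for $z_i=z(\cN_i^c)$.

Now let $\omega_{RQA}$ be a stabilizer purification, and let $E$ be the joint environment of the channels. By (E2) and Theorem~\ref{thm:noise},
\[
2^{H_{\min}(R|B)}=2^{-H_{\max}(R|QE)}\ge\E_S\,2^{-H(R|QA_{S^c})}=\E_S\,2^{H(R|A_S)}.
\]
The remaining claims follow from Jensen's inequality and (E1).
\end{proof}

\subsection{Optimality}

The dependence of $p_i$ on $\eta(\cN_i)$ has the right order. Indeed, let $\cN$ reveal its input with probability $\eta$ and erase it otherwise. On a maximally entangled pair, the mutual information bound in Theorem~\ref{thm:main} forces $p\ge\eta$. In Theorem~\ref{thm:noise}, even the constant is optimal.

\begin{example}[Equality for Depolarizing Noise]
Let $n=1$, let $\omega_{RA}$ be maximally entangled, and let $\cG_1=\cD_x$. Choosing $\tau=I/d$ in the definition of the max-entropy gives
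\[
2^{H_{\max}(R|E)}\ge\frac1d\Big(\sum_e\sqrt{\pi_x(e)}\Big)^2=\frac{1+(q-1)\theta(x)}d.
\]
The right-hand side of \eqref{eq:noise} is $(1-p)d+p/d$. It equals $d/(1+(q-1)\theta(x))$ at $p=q\theta(x)/(1+(q-1)\theta(x))$. Thus \eqref{eq:noise} is an equality at this $p$ and is false for every smaller $p$.
\end{example}

Next we show that the assumption on the input cannot be removed. This contrasts with classical channels, for which the comparison holds for all inputs.

\begin{proposition}[Failure for General Inputs]
\label{prop:counter}
Let $\eta,p,\alpha\in(0,1)$. There are a qubit channel $\cN$ with $\eta(\cN)=\eta$, an integer $n$, and diagonal $n$-qubit states $\rho,\sigma$ such that
\[
\E_{S\sim p}\,T(\rho_S,\sigma_S)\le\alpha,\qquad T\big(\cN^{\otimes n}(\rho),\cN^{\otimes n}(\sigma)\big)\ge1-\alpha.
\]
\end{proposition}

\begin{proof}
Let $\cN$ measure its input in the computational basis and prepare $\psi_0\coloneqq\ket0$ or $\psi_1\coloneqq c\ket0+\eta\ket1$, where $c\coloneqq\sqrt{1-\eta^2}$. Take $M$ blocks of $N$ bits, and let $w\coloneqq\lceil N^{2/3}\rceil$. Under $\rho$, the blocks are independent uniformly random strings of weight $w$. Under $\sigma$, one uniformly chosen block is replaced by $0^N$.

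Let $\ket{1_j}$ be the basis vector with a single $1$ in position $j$, and set
\[
v\coloneqq\ket{0^N}-\frac c{\eta w}\sum_{j=1}^N\ket{1_j}.
\]
For every string $y$ of weight $w$, we have $\langle v,\bigotimes_j\psi_{y_j}\rangle=c^w-\frac c{\eta w}\,w\eta c^{w-1}=0$. Measure the projection onto $v$ in every block, and accept if it occurs in at least one. This test never accepts under $\rho$. Under $\sigma$, it accepts with probability $1/\|v\|^2\ge1-\eta^{-2}N^{-1/3}$.

For the first inequality, call the probed positions of a block, together with their values, its view. Let $\nu$ and $\nu_0$ be the laws of the views of a random block and of $0^N$. Let $\nu_1$ be $\nu_0$ conditioned on at least $w$ positions being unprobed. Then $\nu_1$ is absolutely continuous with respect to $\nu$. Since $w=o(N)$, we can fix $N$ so that $T(\nu_0,\nu_1)\le\alpha/2$ and $\eta^{-2}N^{-1/3}\le\alpha$. With $\nu_1$ in place of $\nu_0$, the likelihood ratio of all the views under $\sigma$ and $\rho$ is the average of $\nu_1/\nu$ over the $M$ blocks. Under $\rho$, it converges to $1$ in mean by the law of large numbers. The claim follows for large $M$.
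\end{proof}

Taking $R$ to be a uniform bit that selects $\rho$ or $\sigma$ makes the left-hand side of \eqref{eq:main} close to $1$ and the right-hand side close to $2$.

\section{Applications}
\label{sec:applications}

\subsection{Applications to Quantum Differential Privacy}

A channel $\cN$ is $(\varepsilon,\delta)$-differentially private if $\Tr[M\cN(\rho)]\le e^\varepsilon\Tr[M\cN(\sigma)]+\delta$ for all $0\le M\le I$ and all neighboring states $\rho,\sigma$. It is \emph{locally} private if all pairs of states are neighbors~\cite{HRF}. Adding the inequalities for $(M,\rho,\sigma)$ and $(I-M,\sigma,\rho)$ gives the known bound~\cite{NW}
\begin{equation}
\eta(\cN)\le\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}
\label{eq:ldp}
\end{equation}
for locally private channels. In the other direction, a bound $\delta$ on the trace distance between the outputs for neighboring inputs is $(0,\delta)$-privacy. With \eqref{eq:ldp}, the next result is therefore a composition theorem for locally private channels.

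\begin{theorem}[Parallel Composition for Entangled Inputs]
\label{thm:privacy}
Let $\cN=\bigotimes_i\cN_i$, and let $S\sim p$ with $p$ as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item Let $\mathcal E$ be a stabilizer encoding, and let $\beta<1$ be the probability that $\Tr_{A_{S^c}}\circ\,\mathcal E$ is not a constant channel. Then, for all input states $\xi,\xi'$,
\[
T\big(\cN\circ\mathcal E(\xi),\cN\circ\mathcal E(\xi')\big)\le\frac\beta{1-\beta}.
\]
\item For all stabilizer states $\rho,\sigma$ of $A$, inequality \eqref{eq:intro-comp} holds. If $\sigma=P\rho P$ for a Pauli operator $P$, it holds with $1$ in place of $3$.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{First item}: Apply Theorem~\ref{thm:main} to the Choi state of $\mathcal E$, where $R$ has $k$ qubits. If $\Tr_{A_{S^c}}\circ\,\mathcal E$ is constant, then $H(R|A_S)=k$. Hence $2^{H_{\min}(R|B)}\ge2^k(1-\beta)$. This means that $J(\cN\circ\mathcal E)\le I\otimes Y$ for some $Y$ with $\Tr Y\le1/(1-\beta)$. Every output of $\cN\circ\mathcal E$ is then at most $Y$. For two outputs $\tau,\tau'$, the difference $\tau-\tau'$ is at most the positive operator $Y-\tau'$. Thus $T(\tau,\tau')\le\Tr Y-1\le\beta/(1-\beta)$.

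\underline{Second item}: Let $\beta\coloneqq\Pr[\rho_S\neq\sigma_S]$; we may assume that $\beta<1$. Let $\cS_\rho$ and $\cS_\sigma$ be the two signed stabilizer groups, and let $\tau$ be the state with group $\cS_\rho\cap\cS_\sigma$. Extend independent generators of this intersection by $g_1,\ldots,g_k$ to independent generators of $\cS_\rho$. For $u\in\mathbb F_2^k$, let $\rho_u$ be obtained by replacing each $g_j$ with $(-1)^{u_j}g_j$.

The channel that measures $u$ and prepares $\rho_u$ is a stabilizer encoding. Its outputs include $\rho=\rho_0$ and $\tau=2^{-k}\sum_u\rho_u$. If $\rho_S=\sigma_S$, then by (S1) every element of $\cS_\rho$ supported in $S$ lies in $\cS_\sigma$. In that case all $\rho_u$ have the same marginal on $S$. The first item gives $T(\cN(\rho),\cN(\tau))\le\beta/(1-\beta)$, and the same holds for $\sigma$. Hence $T(\cN(\rho),\cN(\sigma))\le\min\{1,2\beta/(1-\beta)\}\le3\beta$.

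If $\sigma=P\rho P\neq\rho$, then $k=1$ and $\rho_1=\sigma$. Write $t\coloneqq T(\cN(\rho),\cN(\sigma))$, so that the guessing probability of $u$ is $(1+t)/2$. By (E3) and \eqref{eq:main}, $2/(1+t)\ge2(1-\beta)+\beta$. Thus $t\le\beta/(2-\beta)\le\beta$.
\end{proof}

\begin{remark}[Product Inputs and Secret Sharing]
For the inputs $\ket{0^n}$ and $\ket{1^n}$, the second item gives the bound $1-\prod_i(1-p_i)$, which has the form of \eqref{eq:product}. For encoded inputs, the bound can vanish even when $\sum_i\eta(\cN_i)$ is of order $n$. In particular, the first item applies to Boolean masking, to Shamir's scheme over $\mathbb F_{2^b}$, and to binary coset codes for the wiretap channel. If such a scheme is secure when each share is probed with probability $p$, it is also secure when every share leaks a quantum state through a channel with $\eta\le p/c_d$. This is a quantum version, for linear schemes, of the reduction in~\cite{DDF}. Proposition~\ref{prop:counter} shows that it does not extend to nonlinear schemes.
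\end{remark}

\subsection{Applications to Quantum Error Correction}

\subsubsection{Equivalence of Thresholds}

Consider a stabilizer code that encodes $k\ge1$ qubits into $n$ qubits, with Choi state $\omega_{RA}$. In \eqref{eq:groups}, $C_0$ is the stabilizer and $C$ is its normalizer. Up to normalization, $W_{C_0}$ and $W_C$ are the Shor--Laflamme enumerators~\cite{SL}. The erasure of $S$ is correctable exactly when $C(S)=C_0(S)$. Define
\[
\beta(p)\coloneqq\Pr_{S\sim p}[C(S)\ne C_0(S)],\qquad r(z)\coloneqq\frac{W_{C_0}(z)}{W_C(z)}.
\]
The ratio $r(z)$ is the probability of no logical error under $\bigotimes_i\cD_{\sqrt{z_i}}$, postselected on a trivial syndrome.

For product noise $\bigotimes_i\cG_i$, let $F$ be the entanglement fidelity of the code with optimal recovery. The recovery may depend on the noise. The entanglement infidelity of a qubit channel with Kraus operators $K_j$ is $\lambda\coloneqq1-\frac14\sum_j|\Tr K_j|^2$.

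For a sequence of codes, we define four thresholds as suprema:
\begin{itemize}
\item $p_{\rm er}$, over the $p\in[0,1]$ with $\beta(p,\ldots,p)\to0$;
\item $z_{\rm post}$, over the $z\in[0,1]$ with $r(z,\ldots,z)\to1$;
\item $\lambda_{\rm dep}$, over the $\lambda\in[0,\frac34]$ with $F\to1$ for depolarizing noise of infidelity $\lambda$;
\item $\lambda_{\rm all}$, over the $\lambda\in[0,\frac34]$ with $F\to1$ uniformly over all products of qubit channels of infidelity at most $\lambda$.
\end{itemize}

\begin{theorem}[Erasure Thresholds Imply Noise Thresholds]
\label{thm:threshold}
For every stabilizer code and all product noise, with $z_i\ge z(\cG_i)$ and $p_i\coloneqq4z_i/(1+3z_i)$,
\begin{equation}
F\ge\frac{W_{C_0}(z)}{W_C(z)}\ge1-\beta(p).
\label{eq:F}
\end{equation}
Consequently, every sequence of stabilizer codes satisfies
\begin{equation}
\frac{p_{\rm er}^2}{816}\le\frac{z_{\rm post}^2}{51}\le\lambda_{\rm all}\le\lambda_{\rm dep}\le\frac34\,p_{\rm er},
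\qquad\lambda_{\rm dep}\ge\frac3{64}\,p_{\rm er}^2.
\label{eq:chain}
\end{equation}
If one of the four thresholds is positive, then all of them are.
\end{theorem}

\begin{proof}
By (E3) and (E1), $F\ge2^{-k-H_{\max}(R|E)}$. Since $H(R|A)=-k$, Theorem~\ref{thm:noise} and Lemma~\ref{lem:compare} give \eqref{eq:F}.

\underline{Lower bounds}: Since $4z/(1+3z)\le4z$, \eqref{eq:F} gives $z_{\rm post}\ge p_{\rm er}/4$. Next, let $\cG$ have infidelity $\lambda$, and write its Kraus operators as $s_jI+Y_j$ with $Y_j$ traceless. Then $\|s\|^2=1-\lambda$ and $\|Y\|^2=2\lambda$. By Lemma~\ref{lem:herald} and the Cauchy--Schwarz inequality,
\[
z(\cG)\le\lambda+\sqrt{50\lambda(1-\lambda)}\le\sqrt{51\lambda}.
\]
Hence $\lambda_{\rm all}\ge z_{\rm post}^2/51$. For $\cD_x$, we have $\lambda=3x^2/(1+3x^2)$ and may take $z=\theta(x)$. Then
\begin{equation}
p=\frac{8x(1+x)}{(1+3x)^2}\le\frac{8x}{\sqrt{1+3x^2}}=8\sqrt{\lambda/3},
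\label{eq:px}
\end{equation}
which gives $\lambda_{\rm dep}\ge3p_{\rm er}^2/64$.

\underline{Upper bounds}: The inequality $\lambda_{\rm all}\le\lambda_{\rm dep}$ holds by definition. Depolarizing noise is a postprocessing of erasure with probability $p=4\lambda/3$. Suppose that the erased set $S$ is not correctable. By \eqref{eq:erasure}, $H(R|A_{S^c})\ge1-k$. Since both states are normalized projections, $\omega_{RA_{S^c}}\le2^{-H(R|A_{S^c})}I\otimes\omega_{A_{S^c}}$. Thus $H_{\min}(R|A_{S^c})\ge1-k$, and by (E3) the fidelity given $S$ is at most $1/2$. Hence $F\le1-\beta(p)/2$, which proves $\lambda_{\rm dep}\le3p_{\rm er}/4$.
\end{proof}

For $p_{\rm er}=1/2$, the equality in \eqref{eq:px} allows every $x<(4\sqrt2-5)/7$. This gives $\lambda_{\rm dep}>2.57\%$.

\begin{remark}[Comparison with the Union Bound]
For depolarizing noise, the Bhattacharyya union bound on $1-F$ is $W_C(\theta)-W_{C_0}(\theta)$. Inequality \eqref{eq:F} divides it by $W_C(\theta)$. For surface codes, this factor is exponential in $n$, and the undivided bound diverges at every fixed noise rate.
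\end{remark}

\begin{example}[The Square Is Necessary]
\label{ex:shor}
Fix $0<t\le1/2$. For even $L\to\infty$, take the Shor code with $M\coloneqq\lceil t^{-L}\rceil$ blocks of $L$ qubits. Its stabilizer is generated by $\mathsf Z\otimes\mathsf Z$ on pairs within a block and by $\mathsf X^{\otimes2L}$ on pairs of blocks. An uncorrectable erasure must contain a whole block or meet every block. For $p<t$, this has probability at most $Mp^L+\exp(-M(1-p)^L)\to0$. Thus $p_{\rm er}\ge t$.

Now flip each bit with probability $\lambda=t^2/2$. A block has exactly $L/2$ flips with probability at least $(4\lambda(1-\lambda))^{L/2}/(L+1)$. Since $4\lambda(1-\lambda)>t^2$, such a block exists with probability tending to one, and the syndrome reveals it. The error in this block and its complement are equally likely, have the same syndrome, and differ by a logical operator. Given such a syndrome, the reference and the logical qubit are in an equal mixture of two Bell states, which is separable. Hence $F\le1/2+o(1)$, and $\lambda_{\rm all}\le t^2/2\le p_{\rm er}^2/2$.
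\end{example}

\subsubsection{Faults in Stabilizer Circuits}

Consider a circuit of stabilizer preparations, Clifford gates, and Pauli measurements, with $n$ fault locations $A_i$. The observed syndrome and the logical effect of a Pauli fault pattern $e\in G$ are linear in $e$~\cite{DP}. Let $C$ be the group of patterns with trivial syndrome, and $C_0\le C$ the group of those that also have no logical effect. A decoder is given the coset $e+C$, and it succeeds if it returns an element of $e+C_0$.

\begin{proposition}[Decoding Simulates Postselection]
\label{prop:circuit}
Let $e$ have law $\bigotimes_i\pi_{x_i}$. There is a randomized decoder whose output $\hat e$ satisfies
\[
\Pr[e+\hat e=\gamma]=\frac{\theta^\gamma}{W_C(\theta)}\qquad\text{for all }\gamma\in C.
\]
It fails with probability at most $\Pr_{S\sim p}[C(S)\ne C_0(S)]$, where $p_i\coloneqq q_i\theta_i/(1+(q_i-1)\theta_i)$.
\end{proposition}

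\begin{proof}
The decoder draws $e_1$ from $\kappa_C$, after which it knows the coset of $\tilde e\coloneqq e+e_1$. It draws $e_2$ from this coset with probability $\sqrt{\pi(e_2)}/\phi_C(\tilde e)$, and returns $\hat e\coloneqq e_1+e_2$. By Lemma~\ref{lem:square}, the residual error $\tilde e+e_2$ equals $\gamma\in C$ with probability
\[
\sum_{\tilde e}\frac{\sqrt{\pi(\tilde e)\pi(\tilde e+\gamma)}}{W_C(\theta)}=\frac{\theta^\gamma}{W_C(\theta)}.
\]
The success probability is therefore $W_{C_0}(\theta)/W_C(\theta)$, and Lemma~\ref{lem:compare} applies.
\end{proof}

Thus a family of such circuits that tolerates heralded faults at a constant rate also tolerates unheralded depolarizing faults at a constant rate. Only the classical decoding has to change.

\section{Concluding Remarks and Future Directions}
\label{sec:conclusion}

We have shown that, on stabilizer states, weak independent leakage is dominated by random probing and weak independent noise is dominated by random erasure. The constants do not depend on the number of systems. This gives a composition theorem for entangled inputs, and it makes the existence of a noise threshold for a stabilizer code a question about erasures alone.

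Several questions remain. We have not optimized $c_d$, and we do not know whether the constant $1$ of \eqref{eq:product} holds for all binary linear schemes. Theorem~\ref{thm:privacy} bounds the trace distance, and a version that gains from a positive overall $\varepsilon$ would be useful. Our decoders are not known to be efficient. Finally, Proposition~\ref{prop:counter} leaves open which inputs beyond the stabilizer class satisfy erasure domination.

\appendix

\section{Proof of Lemma~\ref{lem:decomp}}
\label{app:decomp}

We use the exact paired rank-one decomposition~\cite[Lemma~3.5]{NBHWX} in the following equivalent form. For positive semidefinite $J_0$ and $J$, there are finitely many vectors $a_j,b_j$, possibly zero, with
\begin{equation}
J_0=\sum_ja_ja_j^\dagger,\qquad J=\sum_jb_jb_j^\dagger,\qquad\sum_j\|a_ja_j^\dagger-b_jb_j^\dagger\|_1=\|J-J_0\|_1.
\label{eq:paired}
\end{equation}
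We apply it to two Choi operators. We then coarsen the decomposition so that each piece leaves a full copy of the input in the environment.

\emph{Pairing the Choi operators.} Let $\tau\coloneqq\cN(I/d)$, $J\coloneqq J(\cN)$, and $J_0\coloneqq I\otimes\tau$. Then
\[
J-J_0=\frac1d\sum_{e\ne0}P_e^{\mathsf T}\otimes\cN(P_e).
\]
For $e\ne0$, the operator $P_e$ is $d/2$ times a difference of two states, so $\|\cN(P_e)\|_1\le d\,\eta(\cN)$. Hence $\|J-J_0\|_1<\Delta\coloneqq d(d^2-1)\eta'$.

Take vectors as in \eqref{eq:paired}, with phases chosen so that $\langle a_j,b_j\rangle\ge0$, and let $y_j\coloneqq b_j-a_j$. Then
\[
\|a_ja_j^\dagger-b_jb_j^\dagger\|_1=\|a_j+b_j\|\,\|y_j\|\ge\|a_j\|\,\|y_j\|.
\]
Set $w_j\coloneqq(\|y_j\|+t)/(\|a_j\|+t)$. For sufficiently small $t>0$,
\begin{equation}
\sum_jw_j\|a_j\|^2\le\Delta,\qquad\sum_jw_j^{-1}\|y_j\|^2\le\Delta.
\label{eq:weights}
\end{equation}

\emph{Averaging the weights.} Let $\mathsf a,\mathsf b,\mathsf y$ be the matrices with columns $a_j,b_j,y_j$, and let $\Lambda\coloneqq\operatorname{diag}(w_j)$. Let $B_0$ be the support of $\tau$. The operator $\Omega\coloneqq\mathsf a^\dagger J_0^{-1/2}$ is an isometry on $\mathbb C^d\otimes B_0$. It satisfies $\mathsf a\Omega=J_0^{1/2}$ and $\mathsf a=J_0^{1/2}\Omega^\dagger$. Define the positive definite operators
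\[
M\coloneqq\Omega^\dagger\Lambda\Omega\ \text{ on }\mathbb C^d\otimes B_0,\qquad L\coloneqq\Tr_{\mathbb C^d}M\ \text{ on }B_0.
\]
By \eqref{eq:twirl}, $M\le\sum_e(P_e\otimes I)M(P_e\otimes I)=d\,I\otimes L$. Also, $\Lambda^{1/2}\Omega M^{-1}\Omega^\dagger\Lambda^{1/2}$ is an orthogonal projection. These two facts give
\[
\Omega(I\otimes L^{-1})\Omega^\dagger\le d\,\Omega M^{-1}\Omega^\dagger\le d\,\Lambda^{-1}.
\]
With \eqref{eq:weights}, we obtain
\begin{equation}
\Tr[\tau L]=\Tr[\mathsf a\Lambda\mathsf a^\dagger]\le\Delta,\qquad
\Tr[\mathsf y\Omega(I\otimes L^{-1})\Omega^\dagger\mathsf y^\dagger]\le d\Delta.
\label{eq:Lbounds}
\end{equation}

\emph{The pieces.} Let $f_k$ be an orthonormal eigenbasis of $L$, with eigenvalues $l_k$. Set
\[
s_k\coloneqq\tau^{1/2}f_k,\qquad\widehat X_k\coloneqq\mathsf y\Omega(I\otimes f_k),\qquad
\widehat U_k\coloneqq\mathsf b\Omega(I\otimes f_k)=I\otimes s_k+\widehat X_k.
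\]
Then $\sum_k\|s_k\|^2=1$ and $\sum_k\widehat U_k\widehat U_k^\dagger=\mathsf b\Omega\Omega^\dagger\mathsf b^\dagger\le J$. The bounds \eqref{eq:Lbounds} read $\sum_kl_k\|s_k\|^2\le\Delta$ and $\sum_kl_k^{-1}\|\widehat X_k\|_2^2\le d\Delta$. By the Cauchy--Schwarz inequality,
\[
\sum_k\|s_k\|\,\|\widehat X_k\|_2\le\sqrt d\,\Delta=d^{3/2}(d^2-1)\eta'.
\]
Finally, write $\widehat U_k=\sum_jK_{kj}\otimes\ket j$ in an orthonormal basis of $B$, and put $U_k\coloneqq\sum_jK_{kj}^{\mathsf T}\otimes\ket j$. Then $U_k=I\otimes s_k+X_k$ with $\|X_k\|_2=\|\widehat X_k\|_2$. The Choi operator of $\Tr_{\mathbb C^d}[U_k(\cdot)U_k^\dagger]$ is
\[
\sum_{j,j'}K_{kj}K_{kj'}^\dagger\otimes\ket j\!\bra{j'}=\widehat U_k\widehat U_k^\dagger.
\]
These operators sum to at most $J$, so the remainder is completely positive.\qed

\section{Proof of Lemma~\ref{lem:herald}}
\label{app:herald}

A filter first removes all terms of first order in $Y$. We then invert what is left, and add enough depolarizing noise to make the inverse completely positive.

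If $\|Y\|\ge\|s\|/4$, take $\cR=0$. Otherwise, by scaling, assume that $\|s\|=1$ and $\zeta\coloneqq\|Y\|<1/4$. After a unitary change of Kraus operators, we may also assume that $s=(1,0,\ldots,0)$.

\emph{Filtering.} The operator $K\coloneqq I+Y_1$ is invertible, and $K^{-1}$ has operator norm at most $1/(1-\zeta)$. Let $\mathcal F(\cdot)\coloneqq K^{-1}(\cdot)(K^{-1})^\dagger$. Then $\mathcal F\circ\cK=\id+\mathcal X$, where $\mathcal X$ has the Kraus operators $K^{-1}Y_j$ for $j\ge2$. Thus $\|\mathcal X\|_\diamond\le\zeta^2/(1-\zeta)^2$. The Neumann series gives $(\id+\mathcal X)^{-1}=\id+\mathcal Y$, where $\mathcal Y$ preserves Hermiticity and
\[
\|\mathcal Y\|_\diamond\le x^2,\qquad x\coloneqq\frac\zeta{\sqrt{1-2\zeta}}<1.
\]
Define
\[
\cR\coloneqq(1-2\zeta)\,\cD_x\circ(\id+\mathcal Y)\circ\mathcal F.
\]
Then $\cR\circ\cK=(1-2\zeta)\cD_x$, and $\|\cR\|_\diamond\le(1-2\zeta)(1+x^2)/(1-\zeta)^2=1$.

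\emph{Complete positivity.} Let $\mathcal T(\cdot)\coloneqq\Tr[\cdot]\,I$. By \eqref{eq:twirl}, $\cD_x$ is a positive multiple of $(1-x^2)\,\id+dx^2\,\mathcal T$. We have $\|J(\mathcal Y)\|_1\le dx^2$, and hence $J(\id+\mathcal Y)\ge-dx^2I$. Moreover,
\[
J\big(\mathcal T\circ(\id+\mathcal Y)\big)=\big(I+\mathcal Y^\dagger(I)^{\mathsf T}\big)\otimes I\ge(1-x^2)I.
\]
The two lower bounds cancel when combined with the weights $1-x^2$ and $dx^2$. Hence $\cD_x\circ(\id+\mathcal Y)$ is completely positive, and so is $\cR$. Since $\|\cR\|_\diamond\le1$, it is trace nonincreasing.

\emph{The estimate.} Using $1+(q-1)x^2\ge2x\sqrt{q-1}$ for the second term of \eqref{eq:theta} gives $\theta(x)\le(2+d/2)x$. With $c\coloneqq1-2\zeta$, we have $cx\le\zeta$. Therefore
\[
c\,(1-\theta(x))\ge1-2\zeta-(2+d/2)\zeta=1-(4+d/2)\zeta,
\]
as claimed.\qed

\end{document}
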